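# Battery Capacity versus Station Penetration for Plug-in Hybrid Electric Vehicles

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much battery capacity replaces a given increase in the number of battery switching stations, uniformly over all road networks. Stations are placed independently at random, roads are two-way, prices are uniform, and the gasoline tank is not binding. We first find the exact stopping cost above which an integer multiple of the battery is always at least as good, in expected trip cost, as a proportional increase in penetration. Doubling the battery matches or beats doubling the stations on every network if and only if a stop costs at least 3/7 of the saving from one full battery. We then treat all stopping costs, including zero, when the objective counts only gasoline and stops. A battery $Ck$ times as large is at least as good as $k$ independent rounds of station placement, where $C$ is a large absolute constant, and the linear order in $k$ is optimal. The comparison is a coupling that serves all destinations at once. It also shows that the site percolation threshold of the $K$-th power of any connected, locally finite graph with $p_c<1$ is $O(1/K)$.

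*Keywords:* plug-in hybrid electric vehicles, minimum cost path, battery capacity, penetration level, stochastic domination, percolation

## 1. Introduction

A plug-in hybrid electric vehicle (PHEV) uses electricity in charge depleting (CD) mode and gasoline in charge sustaining (CS) mode. Its CD mileage can be raised by enlarging the battery or by building more stations. Arslan, Yıldız and Karaşan (2015) introduced the minimum cost path problem for PHEVs and solved it on mesh networks with randomly placed switching stations. In the preprint version, which we follow, they draw two conclusions. Capacity is the better remedy for drivers who dislike stopping, and the two remedies are equivalent for drivers who do not mind it. Those experiments use a single battery size.

We ask whether there is an exchange rate between capacity and penetration that holds on *every* network. The existence of such a rate is not obvious. Additional stations create new routes, and the driver chooses among exponentially many routes after seeing where the stations are.

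The trade-off has been studied numerically for particular networks and fleets (Arslan et al. 2014, Peterson and Michalek 2013, Funke et al. 2019). Algorithmic work on refueling takes the stations as given (Khuller et al. 2011, Dorfman et al. 2024). We know of no comparison that is valid for all networks.

The closest mathematical work is in percolation, since a gasoline-free trip is an open path in a power of a graph. Thresholds of long-range versions of a graph are known asymptotically for lattices (Penrose 1993) and for transitive graphs of polynomial growth (Spanos and Tointon 2024). The standard comparison theorem of Liggett et al. (1997) has constants that depend on the degree. Comparisons on general graphs go back to Benjamini and Schramm (1996); see also Benjamini (2013) and Martineau et al. (2025), who compare a graph with its quotients. Our bound needs no symmetry and no assumption on growth or degree.

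Under the assumptions of Section 2, our contributions are the following:

- We determine the exact stopping cost above which capacity dominates penetration on all networks (Theorem 1).
- For gasoline and stopping costs, we prove that a capacity factor of order $k$ replaces $k$ rounds of station placement, whatever the stopping cost (Theorem 2). This is our main result.
- We show that without stopping costs the factor $k$ is exact on corridors (Proposition 1), and that the coupling in Theorem 2 fails for one-way roads or positive per-mile costs (Appendix).

## 2. The Capacity–Penetration Comparison

**Definition 1.** *A network is a finite connected undirected graph $G=(N,A)$ with positive arc lengths and an origin $s$. A layout $X\subseteq N$ is the set of nodes with a switching station.*

We regard arcs as line segments. The shortest path distance is $d$, and $B(y,a)$ is the closed ball of radius $a$ around a point $y$.

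The vehicle leaves $s$ with a full battery. Each energy source has one price, and electricity is cheaper per mile. The tank is not binding, and refueling stops and battery degradation are not charged. We call the present CD range one mile, and take as the unit of money the saving from driving this mile in CD mode. Every mile then costs $\alpha\ge0$ for electricity and depreciation, a CS mile costs 1 more, and a battery switch costs $c\ge0$.

**Definition 2.** *The minimum cost of reaching $t\in N$ with CD range $K$ is*
$$F_K(X,t)=\min\Big\{cn+\sum_{i=0}^{n}\big[\alpha\,d(x_i,x_{i+1})+(d(x_i,x_{i+1})-K)^+\big]\Big\},$$
*taken over plans $x_0=s$, $x_1,\dots,x_n\in X$, $x_{n+1}=t$ with $n\ge0$.*

Deleting loops does not raise the cost, so we always take $x_1,\dots,x_n$ distinct.

**Definition 3.** *A random layout with penetration levels $(p_i)$ contains each node $i$ independently with probability $p_i$. If all $p_i<1$, its weights are $m_i=-\ln(1-p_i)$, and $m(S)$ is the total weight of the nodes in $S$. For a positive integer $k$, its $k$-fold layout is the union of $k$ independent copies.*

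The $k$-fold layout has weights $km_i$ and levels $1-(1-p_i)^k$, which is about $kp_i$ at low penetration.

### 2.1. Corridors

A corridor is a path with ends $s$ and $t$. On a corridor, an optimal plan never needs to turn back.

**Proposition 1.** *Let $c=0$, and let $Y$ be the $k$-fold layout of $X$. Then $\mathbb E F_k(X,t)\le \mathbb E F_1(Y,t)$ on every corridor. For each $K<k$, there is a corridor with $\mathbb E F_K(X,t)>\mathbb E F_1(Y,t)$.*

*Proof.* On a corridor $[0,\ell]$ with $\ell\ge K$, the expected CS mileage is $\int_K^\ell e^{-m([z-K,z))}dz$. The arithmetic–geometric mean inequality gives
$$e^{-m([z-k,z))}\le \frac1k\sum_{j=0}^{k-1}e^{-k\,m([z-j-1,z-j))}.$$
Integrating proves the first claim, which is trivial if $\ell<k$.

For the second, take a long corridor with unit arcs and equal levels $p\in(0,1)$. An interval $[z-K,z)$ contains at most $k$ nodes, and contains fewer for a positive fraction of all $z$. The limiting CS share therefore exceeds $(1-p)^k$, the share under $Y$. □

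## 3. Exchange Rates on General Networks

### 3.1. The Exact Stopping Cost Threshold

Fix a positive integer $K$ and $\lambda\in(0,1)$. *Keep* each integer independently with probability $\lambda$. A *cluster* is a maximal sequence of kept integers with consecutive gaps at most $K$. In each cluster, *select* the first element, and after a selected $i$ select the largest kept integer in $(i,i+K]$, if there is one. This is the usual greedy rule, so it gives a smallest subset whose intervals $[i,i+K)$ have the same union as those of the whole cluster.

Let $\nu$ be the probability that a given integer is selected, and put
$$c^*(K,\lambda)=\frac{(1-\lambda)^K}{1-\nu}.$$
Since $\nu\le\lambda$, we have $c^*\le(1-\lambda)^{K-1}\le1$.

**Theorem 1.** *Fix $\alpha\ge0$. Let $Y$ have levels $p_i\in[0,1]$, and let $X$ have levels $\lambda p_i$. Then $\mathbb EF_K(X,t)\le\mathbb EF_1(Y,t)$ holds for all networks, levels and destinations if and only if $c\ge c^*(K,\lambda)$. In particular, $c^*(2,1/2)=3/7$.*

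*Proof.* Let $c\ge c^*$. Obtain $X$ by keeping each station of $Y$ with probability $\lambda$. Condition on $Y$ and take an optimal plan $x_0,\dots,x_{n+1}$ for range 1. Keep the index $i\in\{1,\dots,n\}$ if $x_i\in X$, and use independent coins for all other integers.

The larger vehicle follows the same route and switches at the selected indices in $\{1,\dots,n\}$. Leg $i$ runs from $x_i$ to $x_{i+1}$. If $(i-K,i]$ contains a kept index, it contains a selected one, and we assign leg $i$ to the battery taken at the last such index. If that index is at most 0, we use the initial battery, which also takes leg 0.

Each battery receives at most $K$ legs, so every assigned leg retains its CD mileage. Any other leg loses at most one CD mile. The expected change in cost is at most $n[(1-\lambda)^K-c(1-\nu)]\le0$.

Now let $c<c^*$. Take a corridor with $n+1$ unit arcs, with $p_i=1$ at interior nodes and $p_i=0$ at the ends. Then $F_1(Y,t)\le\alpha(n+1)+cn$. Under $X$, a switch that electrifies one more arc is worthwhile because $c<1$. An optimal plan therefore electrifies every arc it can, using the fewest switches. Cluster lengths have exponential tails, so
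$$\mathbb EF_K(X,t)=\alpha(n+1)+n[(1-\lambda)^K+c\nu]+O(1).$$
This is the larger cost when $n$ is large.

It remains to compute $\nu$. The *state* of a selected integer is its distance from the previous selected integer in its cluster, or $K$ if it is first. Let $a_j$ be the probability that 0 is selected with state at least $j$, so that $\nu=a_1$. Put $a_{K+1}=\lambda(1-\lambda)^K$, the probability that 0 is first in a cluster.

The event that $i$ is selected with state $j'$ depends only on the coins up to $i+K-j'$, and it forces those in $(i,i+K-j']$ to fail. A next step of length $j\le K$ thus has conditional probability $\lambda(1-\lambda)^{K-j}$ if $j>K-j'$, and 0 otherwise. Hence
$$a_j-a_{j+1}=\lambda(1-\lambda)^{K-j}a_{K+1-j},\qquad 1\le j\le K. \tag{1}$$
For $K=2$ and $\lambda=1/2$, this gives $\nu=5/12$ and $c^*=3/7$. □

For a $k$-fold layout with $k\ge2$ and $0<c<1$, Theorem 1 with $\lambda=1/k$ shows that any integer $K\ge1+k\ln(1/c)$ suffices. This bound is useless as $c\to0$, because a long route will almost certainly lose $K$ consecutive stations. The next theorem removes the dependence on $c$ when $\alpha=0$.

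### 3.2. A Linear Exchange Rate for All Stopping Costs

**Theorem 2.** *Let $\alpha=0$ and $c\ge0$. Let $k$ be a positive integer and $K=250000\,k$. On every network, a random layout $X$ with levels $p_i<1$ and its $k$-fold layout $Y$ can be coupled so that*
$$\mathbb E\,[F_K(X,t)\mid Y]\le F_1(Y,t)\qquad\text{for all } t\in N.$$
*In particular, $\mathbb EF_K(X,t)\le\mathbb EF_1(Y,t)$.*

The coupling does not make $X$ a subset of $Y$. Where the weight is low, long chains of stations of $Y$ are so rare that we can afford to place a station of $X$ near each. Where the weight is high, regions without stations of $X$ are so rare that we can afford to surround each with a wall containing no station of $Y$. A driver who uses $Y$ must cross this wall on gasoline.

Three ingredients are borrowed:

- choosing a light layer among concentric ones is standard region growing (Leighton and Rao 1999);
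- Lemma 1 is a polymer estimate in the style of Kotecký and Preiss (1986);
- hiding a dependent set within independent noise follows Liggett et al. (1997).

If $c\ge1$, switching never pays with range 1, so $F_1(Y,t)=(d(s,t)-1)^+\ge F_K(X,t)$. We therefore assume $c<1$. We make no attempt to optimize the constants, and set
$$J=100k,\quad h=1000k,\quad r=1100k,\quad R=2500k,\quad K=100R,\quad \theta=\frac1{8k}.$$
We will build $X$ as the union of independent layouts $X^1$ and $X^2$, each with weights $m_i/2$.

### 3.3. Districts

Call a point $y$ *heavy* if $m(B(y,R))>160$. Choose a maximal set of heavy points with mutual distances greater than $2R$, and call them *centers*. Assign every point within $2R$ of a center to its nearest center, breaking ties in a fixed order. This defines disjoint *cells*. Each cell has weight greater than 160, and every heavy point lies in a cell. Two cells are adjacent if their centers are within $5R$.

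Scan the cells in order of non-increasing degree. A cell becomes a *hub* if its closed neighborhood is disjoint from those of all earlier hubs. Otherwise, attach it to an earlier hub for which this disjointness fails. A *district* consists of a hub and its attached cells. Two districts are adjacent, written $D\sim D'$, if they contain adjacent cells.

Associate two groups of cells with each district $D$: its own cells, and the closed neighborhood of its hub. Let $n_D$ be the sum of the sizes of the two groups, and $M_D$ the sum of their weights. Then:

- (a) $M_D\ge160\,n_D$ and $M_D\ge m(D)$.
- (b) $D$ has at most $n_D^2$ neighbors, because none of its cells has larger degree than its hub.
- (c) Every point of either group is within $12R$ of the hub's center. The hub centers of adjacent districts are within $25R$.
- (d) Every cell belongs to at most two groups in total.

Let $X^1$ be the support of a Poisson process with mean $m_i/2$ at node $i$. We split this process into independent portions. Each district draws intensity $m_i/4$ from every node of each of its two groups, which is possible by (d). It keeps half of what it draws and divides the other half equally among its neighbors, if it has any. By (a) and (b), the portion that ends up with $D$ has total intensity
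$$L_D\ge \frac{M_D}8+\sum_{D'\sim D}\frac{20}{n_{D'}}. \tag{2}$$

Call $D$ *vacant* if its portion contains no Poisson point. These events are independent and have probabilities $e^{-L_D}$. By (c), if $D$ is not vacant, some node of $X^1$ is within $49R$ of every point of $D$.

For a connected set $\Gamma$ of districts, let $U_\Gamma$ be their union. By (c), its diameter is at most $25R|\Gamma|$. Put
$$M_\Gamma=\sum_{D\in\Gamma}M_D,\qquad w(\Gamma)=\prod_{D\in\Gamma}\frac{e^{M_D/16}}{e^{L_D}-1}.$$

**Lemma 1.** *For every district $D$, we have $\sum_{\Gamma\ni D}|\Gamma|\,w(\Gamma)\le1/5000$, where the sum is over connected sets.*

*Proof.* Put $\eta_D=2e^{M_D/16}/(e^{L_D}-1)$ and $\xi_D=4e^{-M_D/16}$. Then $|\Gamma|w(\Gamma)\le\prod_{D\in\Gamma}\eta_D$. By (a), $\xi_D\le4e^{-10n_D}\le\min\{20/n_D,\,1/5000\}$. Since $e^{L_D}-1\ge e^{L_D}/2$, inequality (2) gives
$$\eta_D\prod_{D'\sim D}(1+\xi_{D'})\le\xi_D.$$

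Let $S_n(D)$ be the sum of $\prod_{D'\in\Gamma}\eta_{D'}$ over connected $\Gamma\ni D$ with $|\Gamma|\le n$. Removing $D$ from $\Gamma$ leaves components, each containing a neighbor of $D$. Assigning each component to one such neighbor shows that
$$S_n(D)\le\eta_D\prod_{D'\sim D}(1+S_{n-1}(D')).$$
Induction from $S_0=0$ gives $S_n(D)\le\xi_D$. □

### 3.4. Walls

For connected $\Gamma$, let $\delta_\Gamma(y)$ be the distance from $y$ to the set consisting of $s$ and all points outside $U_\Gamma$. The *core* of $\Gamma$ is $\{\delta_\Gamma\ge2J\}$. Its *layers* are
$$\Lambda_{\Gamma,j}=\{2j-2<\delta_\Gamma<2j\},\qquad j=1,\dots,J.$$
The layers are disjoint subsets of $U_\Gamma$, so at least $J/2$ of them have weight at most $2M_\Gamma/J$. Call these *light*. A light layer satisfies
$$3k\,m(\Lambda_{\Gamma,j})\le M_\Gamma/16. \tag{3}$$
For each connected $\Gamma$, independently of everything else, choose a uniformly random index $j(\Gamma)$ of a light layer.

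A *void* is a connected component of the vacant districts. The *wall* of a void $\Gamma$ is $\Lambda_{\Gamma,j(\Gamma)}$. Let $Y^+$ be an independent layout with weights $2km_i$. Obtain $Y'$ from $Y^+$ by deleting all nodes that lie in walls. The next lemma says that observing $Y'$ cannot make any void likely.

**Lemma 2.** *For every $I\subseteq N$, every connected $\Gamma$ and every $j$,*
$$\mathbb P\big(\Gamma\text{ is a void},\ j(\Gamma)=j\mid Y'\cap I\big)\le\frac2J\,w(\Gamma)\,e^{-k\,m(\Lambda_{\Gamma,j})}.$$

*Proof.* We may assume that $\Lambda=\Lambda_{\Gamma,j}$ is light. Fix a possible value $T$ of $Y'\cap I$. Condition on the vacancy of all districts outside $\Gamma$, and on $j(\Gamma')$ for all $\Gamma'\ne\Gamma$. Only conditions under which no neighbor of $\Gamma$ is vacant contribute to the left side. Such a condition determines the union $W$ of the walls of the voids outside $\Gamma$, whatever happens inside $\Gamma$.

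Let $H$ be the event $(Y^+\setminus(W\cup\Lambda))\cap I=T$, and compare two events:

1. All districts of $\Gamma$ are vacant, $j(\Gamma)=j$, and $H$ holds.
2. No district of $\Gamma$ is vacant, $Y^+\cap\Lambda=\emptyset$, and $H$ holds.

The first is the event that $\Gamma$ is a void, $j(\Gamma)=j$ and $Y'\cap I=T$. The second implies $Y'\cap I=T$. Since $H$ does not depend on $Y^+\cap\Lambda$, the probability of the first is at most that of the second times
$$\frac2J\,e^{2k\,m(\Lambda)}\prod_{D\in\Gamma}\frac1{e^{L_D}-1}.$$
Apply (3) and average over the condition. □

**Lemma 3.** *Using fresh randomness, one can choose $Y\subseteq Y'$ distributed as the $k$-fold layout.*

*Proof.* Scan the nodes in a fixed order. Let $I$ be the set of nodes before $v$, and put $a=e^{-km_v}$. The node $v$ lies in at most one district, and in at most one layer of each $\Gamma$. By Lemmas 1 and 2, its conditional probability of lying in a wall, given $Y'\cap I$, is at most $a/2$.

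The event $v\in Y^+$ is independent of the walls and of $Y^+\cap I$. Therefore
$$\mathbb P(v\in Y'\mid Y'\cap I)\ge(1-a^2)(1-a/2)\ge1-a.$$
If $v\in Y'$, retain it with the probability that makes the total conditional probability exactly $1-a$. The resulting indicators are independent and have the required means. □

### 3.5. Stations in Sparse Regions

*Mark* each node independently with probability $\theta$. Call a node $u$ *sparse* if $m(B(u,r))\le160$. Let $E_u$ be the event that $u\in Y^+$ and at least one of the following holds:

- $u$ is marked;
- $u$ is sparse, and $B(u,r)$ contains at least $500k$ other nodes of $Y^+$.

**Lemma 4.** *From $Y^+$, the marks and fresh randomness, one can construct a layout $X^2$ with weights $m_i/2$ that has a node within $2r$ of every $u$ for which $E_u$ holds.*

*Proof.* For sparse $u$, the number of other nodes of $Y^+$ in $B(u,r)$ has mean and variance at most $320k$. By Chebyshev's inequality, it reaches $500k$ with probability at most $\theta$. Hence, for every $u$,
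$$\mathbb P(E_u)\le\frac{1-e^{-2km_u}}{4k}\le1-e^{-m_u/2}.$$

Scan the nodes in a fixed order. Choose $u$ if $E_u$ holds and no previously chosen node is within $2r$. Condition on the set $T$ of nodes chosen before $u$, and suppose that none is within $2r$ of $u$. The conditioning event is the intersection of the events $E_v$, $v\in T$, with the complements of some other events $E_v$.

The events $E_v$, $v\in T$, do not involve the nodes of $B(u,r)$. Once the variables outside this ball are fixed, the conditioning event is therefore decreasing in those inside it. The event $E_u$ is increasing and depends only on the latter variables. Increasing and decreasing events of independent variables are negatively correlated (Harris 1960). So $u$ is chosen with conditional probability at most $\mathbb P(E_u)$.

Put all chosen nodes in $X^2$. Add each unchosen node with the probability that makes its total conditional probability exactly $1-e^{-m_u/2}$. □

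The layout $X^2$ is independent of $X^1$, so $X=X^1\cup X^2$ has weights $m_i$. Note also that the marks are independent of $Y'$.

### 3.6. Proof of Theorem 2

**Lemma 5.** *Let $Z\subseteq X$. Suppose that a curve from $s$ to $t$ has length $\ell$ outside the balls of radius $K/2$ around $Z\cup\{s,t\}$. Then $F_K(X,t)\le\ell+c|Z|$.*

*Proof.* Start with the ball of $s$. From the last point of the curve in the current ball, continue to the next ball that it meets, and stop on reaching the ball of $t$. No ball is used twice. Consecutive centers are at distance at most $K$ plus the uncovered length between their balls. These centers form the required plan. □

Since $Y\subseteq Y'$ is drawn from $Y'$ with fresh randomness, it suffices to prove
$$\mathbb E\,[F_K(X,t)\mid Y']\le F_1(Y',t). \tag{4}$$
From now on, probabilities are conditional on $Y'$. Fix an optimal plan for $F_1(Y',t)$ and its route. Each battery is used immediately, for one mile or until the leg ends.

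Cut the route into *windows* of length $h$, the last possibly shorter. Let $g_Q$ be the CS mileage in window $Q$. Let $n_Q$ be the number of switches that *serve* $Q$, meaning that their CD stretch overlaps it. A switch serves at most two windows, so
$$\sum_Q\Big(g_Q+\frac c2n_Q\Big)\le F_1(Y',t). \tag{5}$$

A node *covers* $Q$ if it is within $K/2=50R$ of all of $Q$. The first and last windows are covered by $s$ and $t$. For every other window, $n_Q\ge h-g_Q$, and the serving switches are within $h+1\le r$ of each other and of all of $Q$. For each such window we either put one covering station into $Z$, at cost $c$, or pay its length $h$, or show that it is covered by $s$ or lies in cores of voids. There are three cases.

**Case 1: $g_Q<h/2$.** Here $n_Q>500k$. Suppose that some $y\in Q$ is not in the core of a void. Then there is a point $y'$ within $2J$ of $y$ that is $s$, or lies in a non-vacant district, or lies in no district. Indeed, if $y$ is not in a vacant district, take $y'=y$. Otherwise $\delta_\Gamma(y)<2J$ for its void $\Gamma$, and any district outside $\Gamma$ that comes within $2J$ of $y$ is adjacent to $\Gamma$, hence non-vacant.

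- If $y'=s$, then $s$ covers $Q$.
- If $y'$ lies in a non-vacant district, a node of $X^1$ covers $Q$, since $49R+2J+h\le50R$.
- If $y'$ lies in no district, it is not heavy. For a serving switch $u$, we have $B(u,r)\subseteq B(y',2J+2r)\subseteq B(y',R)$, so $u$ is sparse. The other serving switches lie in $Y^+\cap B(u,r)$, so $E_u$ holds. By Lemma 4, a node of $X^2$ covers $Q$.

Thus either $Q$ lies in cores of voids, or it is covered at cost at most $c\le cn_Q/2$.

**Case 2: $g_Q\ge h/2$, and $Q$ meets a district.** Fix such a district $D$. If it is not vacant, a node of $X^1$ covers $Q$, at cost $c\le g_Q/4$. Otherwise we pay $h$. By Lemmas 1 and 2, $D$ is vacant with probability at most $1/2500$. The expected payment is at most $g_Q/2$.

**Case 3: $g_Q\ge h/2$, and $Q$ meets no district.** If a serving switch is marked, a node of $X^2$ covers $Q$. Otherwise we pay $h$. With $z=h-g_Q\in[0,h/2]$, the expected payment is at most
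$$c\theta n_Q+he^{-\theta z}\le\frac c2n_Q+g_Q.$$
Here $he^{-\theta z}\le h-z$ follows by convexity from the cases $z=0$ and $z=h/2$.

**Bypassing the cores.** Follow the route. On meeting the core of a void, take a shortest path to the last point of the route in that core, and continue from there. Each void $\Gamma$ is bypassed at most once, at a cost of at most $25R|\Gamma|$.

Suppose that the route meets the core of a void $\Gamma$. Since $\delta_\Gamma(s)=0$, the route contains an open stretch of length at least 2 inside the wall of $\Gamma$. The wall contains no node of $Y'$, so at least one mile of this stretch is in CS mode. The total bypass cost is therefore at most the integral, over the CS part of the route, of
$$\varphi(y)=\sum_\Gamma25R|\Gamma|\;\mathbf 1\{\Gamma\text{ is a void and its wall contains }y\}.$$
Outside the districts, $\varphi=0$. Inside a district, Lemmas 1 and 2 give
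$$\mathbb E\varphi(y)\le25R\cdot\frac2J\cdot\frac1{5000}=\frac14.$$
The bypasses thus add at most $g_Q/4$ in expectation to any window, and nothing to a window in Case 3.

Every window has now been charged at most $g_Q+cn_Q/2$ in expectation. Applying Lemma 5 to the modified route and using (5) proves (4). The coupling did not depend on $t$. □

## 4. Insights

**Drivers who dislike stopping.** Equation (1) gives the following thresholds.

| Capacity factor $K$ | Penetration factor $1/\lambda$ | Threshold $c^*$ |
|---|---|---|
| 2 | 2 | 3/7 |
| 3 | 2 | 13/69 |
| 3 | 3 | 37/91 |

Take the vehicle data and mean prices of Arslan et al. (2015). The CD range is about 30.4 miles, and one battery saves about 194¢. In our model, a doubled battery is then at least as good as doubled penetration on every network once a stop costs about 83¢. Their stopping costs of 100, 200 and 500¢ exceed this threshold, and those of 0 and 50¢ do not.

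**Drivers who tolerate stopping.** With $c=0$, Theorem 2 compares minimum gasoline use. Together with Proposition 1, it shows that the best network-independent exchange rate is $\Theta(k)$. It also compares range anxiety, for which expected values are not enough.

**Corollary 1.** *In Theorem 2 with $c=0$, almost surely every destination reachable without gasoline under $Y$ with range 1 is also reachable without gasoline under $X$ with range $K$.*

*Proof.* A nonnegative variable with conditional mean zero vanishes almost surely. □

Let $G^K$ be the graph that joins nodes at distance at most $K$ in $G$, and let $p_c$ denote the site percolation threshold.

**Corollary 2.** *For every infinite, connected, locally finite graph $G$ and every positive integer $k$,*
$$p_c(G^{250000k})\le1-(1-p_c(G))^{1/k}.$$
*In particular, $p_c(G)<1$ implies $p_c(G^K)=O(1/K)$.*

*Proof.* Let $K=250000k$, and take $p<1$ with $1-(1-p)^k>p_c(G)$. Under the $k$-fold layout, $s$ starts an infinite path of stations with some probability $\varepsilon>0$.

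Apply Corollary 1 to the ball of radius $n$ around $s$, with unit arcs. With probability at least $\varepsilon$, some node at distance $n$ is reached by steps of length at most $K$ through stations of $X$. This event does not depend on whether $s\in X$. So with probability at least $\varepsilon p$, the open cluster of $s$ in $G^K$ reaches distance $n-K$. Letting $n\to\infty$ gives $p_c(G^K)\le p$. □

## 5. Conclusion

In our model, capacity replaces penetration at a rate that does not depend on the road network. For the full trip cost, we found the exact stopping cost from which this holds. For gasoline and stopping costs, a linear rate holds for every driver.

Two questions remain open. The constant in Theorem 2 is far too large for planning, and our lower bound on it is only 1. We also do not know whether the inequality between expected costs for a single destination extends to $\alpha>0$ with small $c$. The coupling itself does not extend, as we now show.

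## Appendix

Let $k=2$ and $c=0$, and let $K$ be any positive integer. We show that the coupling of Theorem 2 need not exist if roads are one-way, or if $\alpha>0$.

Take a tree with root $s$ and unit arcs. For $1\le j\le K$, each node at depth $j-1$ has $b_j$ children. Each node at depth $K$ has one child, a leaf without a station. A node at depth $j\in\{1,\dots,K\}$ is missing from $X$ with probability $b_j^{-2/3}$, and hence from $Y$ with probability $b_j^{-4/3}$. Choose $b_1,\dots,b_K$ successively so large that
$$b_1\cdots b_{j-1}\,b_j^{-1/3}\le\frac1{3K},\qquad \exp(-b_j^{1/3})\le\frac1{3K}.$$

With probability at least $2/3$, the layout $Y$ contains all nodes at depths $1,\dots,K$. Every leaf then has $F_1(Y,t)=\alpha(K+1)$, the least possible cost. The coupling would force $F_K(X,t)=\alpha(K+1)$ for all leaves on this event.

With probability at least $2/3$, however, we can descend from $s$ to a leaf while always choosing a child outside $X$. Reaching this leaf with range $K$ requires gasoline or a detour. Detours are impossible if all arcs point away from $s$, and they have positive cost if $\alpha>0$. In either case $F_K(X,t)>\alpha(K+1)$. The two events must intersect, which is a contradiction.
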